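# Constrained Online Two-stage Stochastic Optimization: Tight Regret Bounds for Sparse Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online two-stage stochastic optimization over $T$ periods with $m$ long-term constraints, each with budget $\beta T$. The algorithms of Jiang (2023) price one randomly drawn constraint per period and are stated to have $\tilde O(\sqrt T)$ regret. We show that their regret can be linear, and we determine how many constraints must be priced. Suppose that the second-stage decision has dimension $n$, enters the constraints affinely, and may depend on only $k$ of the $m$ current constraint functions. For $\beta\le 1/4$ and $u=1-k/m$, the optimal worst-case regret per period for large $T$ is, up to absolute constants,

$$\min\Big\{1,\ \frac u\beta,\ \frac{nu}{\min\{1,\beta m\}},\ \sqrt{\frac{nu}{\beta k}}\Big\}.$$

The lower bound holds for policies that know the distribution, choose the $k$ constraints adaptively, and exceed the budgets by $o(T)$. The upper bound is attained by posting random $k$-sparse prices, without knowing the distribution. It extends to general convex constraints when $k\le m/2$ or $\beta$ is fixed. In unrestricted dimension, the best guaranteed fraction of the optimal reward is exactly $\beta m/(\beta k+m-k)$.

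## 1. Introduction

Many online allocation problems are solved by pricing. Each long-term constraint receives a dual price, the current decision is a best response to the prices, and a learning algorithm adjusts the prices as the budgets are spent. Jiang (2023) brought this method to a two-stage model. In every period a first-stage decision is made, a random type is revealed, and a second-stage decision follows. All periods share $m$ budgets.

The two algorithms of that paper, DAL and IAL, have an unusual feature, which is kept in Hu et al. (2024). They treat the constraints as experts, draw one from the Hedge distribution, and price only that one. The second-stage problem then contains a single constraint function, however large $m$ is. This is attractive when the decision is due at once and the constraint functions are numerous, costly to evaluate, or held by different parties.

In this paper we ask how far this saving can go. A small example shows that one constraint is not enough.

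**Example 1.** Let $m=2$ and $\beta=1/4$, with no first stage. Accepting a fraction $x\in[0,1]$ of a request earns $x$ and consumes $xa$. The vector $a$ equals $(1,0)$, $(0,1)$ or $(1,1)$ with probabilities $1/4$, $1/4$ and $1/2$. Accepting the first two types while the budgets last earns $T/2-O(\sqrt T)$. DAL charges the price $1/\beta=4$ for the drawn resource. It accepts only requests that do not use that resource, and so earns at most $T/4$.

More generally, take any policy that sees one entry of $a$ before deciding. Let $A$ and $A'$ be the expected amounts it accepts per period after seeing $0$ and $1$. Then $A\le1/4$. A request that shows a $1$ uses $5/3$ units in total on average, so feasibility requires $A+\frac53A'\le\frac12$. Hence $A+A'\le2/5$, and the regret is at least $T/10-O(\sqrt T)$.

No choice of scaling factor or learning algorithm avoids this loss. Pricing all $m$ constraints does avoid it, by the usual primal-dual argument. One might hope that $O(\log m)$ constraints would also be enough. We show that they are not, and we find the whole trade-off.

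### 1.1. Our Approach and Results

A *$k$-inspection policy* looks at no more than $k$ of the current constraint functions before making the second-stage decision. Let $n$ be the dimension of that decision, and put

$$u=1-\frac km,\qquad \rho=\min\Big\{1,\ \frac u\beta,\ \frac{nu}{\min\{1,\beta m\}},\ \sqrt{\frac{nu}{\beta k}}\Big\}.\tag{1}$$

Our first result (Theorem 1) is that every $k$-inspection policy loses $\Omega(\rho T)$ on some linear instance with a known i.i.d. distribution. In the hard instances, the constraint functions of a period are a shuffled deck of cards. Inspecting constraints then amounts to sampling from a finite population, and each wrong guess about the population wastes budget.

Our second result (Theorem 2) is a variant of DAL with $k$-sparse prices. Its regret is $O(\rho T)$ plus the usual square-root terms. The analysis also locates the gap in the original argument. Hedge controls the reward of its *mixture* of experts. This equals the expected reward of the *drawn* expert if the rewards do not depend on the draw. A second-stage decision, however, reacts to the draw by moving consumption to unpriced resources. We design the random prices so that the resulting bias is $O(\rho)$ per period. Theorem 4 treats nonlinear convex constraints by smoothing the best response.

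Each term of (1) matters in some range.

- For $k\le m/2$, the rate is $\min\{1,\sqrt{n/(\beta k)}\}$. So even for accept/reject decisions and fixed $\beta$, regret $O(\sqrt{T\log m})$ requires $k=\Omega(\min\{m,T/\log m\})$.
- For $k>m/2$ and $\beta m\ge1$, the rate is linear in $n$ up to $n\approx1/(\beta(m-k))$. It then grows like $\sqrt n$ up to $n\approx(m-k)/\beta$, and is flat afterwards. It is capped at $1$ throughout.

Finally, we find the exact guarantee in unrestricted dimension (Theorem 3). It is the fraction $\beta m/(\beta k+m-k)$ of the optimal reward. If $k=o(m)$, this tends to $\beta$, which is what one gets by ignoring all constraints and scaling every decision by $\beta$.

### 1.2. Other Related Literature

Online allocation with a full price vector is analyzed by Agrawal and Devanur (2015), Gupta and Molinaro (2016), Devanur et al. (2019) and Balseiro et al. (2023). Immorlica et al. (2019) and Castiglioni et al. (2022) pair the dual learner with a primal learner. For $k=m$, our upper bound follows their argument and we claim no novelty. Recent work reduces the prior data needed (Ghuge et al. 2025, Faw et al. 2026) or removes the need to solve linear programs (Li and Zhang 2026). Those policies have access to the full consumption vector of a request. We know of no earlier regret characterization for policies that read only part of it.

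Sampling one constraint per step works well when the primal player does not respond to the sample within the step. Examples include matrix games (Grigoriadis and Khachiyan 1995), heavily constrained gradient descent (Cotter et al. 2016), and the bandit algorithm of Immorlica et al. (2019). The closest query lower bounds that we know are those of Clarkson et al. (2012), for offline problems such as linear classification. Sampled hard constraints are studied by de Farias and Van Roy (2004) and Calafiore and Campi (2005).

Several of our tools come from statistics. For $k\le m/2$, the testing problem in our lower bound is a finite-population version of the hypercube argument for agnostic learning (Devroye and Lugosi 1995). Our prices use the weights of Horvitz and Thompson (1952) and the pivotal rounding of Deville and Tillé (1998) and Srinivasan (2001). We also use, and reprove, the known bound on the total $\ell_1$ sensitivity of a subspace (see Lewis 1978, Langberg and Schulman 2010).

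### 1.3. Road Map

Section 2 gives the model. Section 3 proves the lower bound, Section 4 gives the matching algorithm, and Section 5 treats unrestricted dimension. Theorems 1–3 are proved in the main text. Appendix A contains two extensions, and Appendices B and C prove the lemmas.

## 2. Problem Formulation

Each period $t\in[T]$ has three steps:

1. The policy chooses $c_t\in\mathcal C$ and pays $p(c_t)$.
2. A type $\theta_t$ is drawn from $P$, independently of the past.
3. The policy chooses $x_t\in\mathcal K(\theta_t,c_t)=\{x\in\mathcal K:x\ge0,\ B_{\theta_t}x\le c_t\}$. It pays $f_{\theta_t}(x_t)$ and consumes $g_t=g_{\theta_t}(c_t,x_t)\in\mathbb R^m$.

A policy is *feasible* if $\sum_tg_{i,t}\le\beta T$ for every $i$ on every sample path. A common $\beta\in(0,1)$ loses no generality, since constraints can be scaled down.

**Assumption 1.**

a. The sets $\mathcal C$ and $\mathcal K\subset\mathbb R^n$ are compact, convex and contain $0$. Every $\mathcal K(\theta,c)$ is nonempty.

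b. The functions $p$, $f_\theta$ and $g_{i,\theta}$ are continuous and convex, and they vanish at the origin.

c. We have $|p|\le1$, $|f_\theta|\le1$ and $0\le g_{i,\theta}\le1$.

These are the conditions of Jiang (2023), with regularity and the bound on $p$ made explicit. That paper takes $n=m$, and an instance of lower dimension can be padded with zeros. We call an instance *affine* if every $g_{i,\theta}(c,\cdot)$ is affine.

**Definition 1.** A *$k$-inspection policy* may know $P$, may randomize, and sees all earlier types in full. After choosing $c_t$, it sees $f_{\theta_t}$ and $B_{\theta_t}$. It then opens at most $k$ of the functions $g_{i,\theta_t}$, one at a time and adaptively, and chooses $x_t$.

A best response to a $k$-sparse price vector fixed before $\theta_t$ is of this form, provided ties are broken without looking at the unpriced constraints. With such tie-breaking, DAL and IAL are $1$-inspection policies.

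Let $\mathsf{ALG}(\pi)$ be the expected total cost of $\pi$. Let $\pi^*$ be the best feasible online policy that knows $P$ and has no inspection limit. We set

$$\mathsf{Regret}(\pi)=\mathsf{ALG}(\pi)-\mathsf{ALG}(\pi^*),\qquad \mathsf{Vio}(\pi)=\max_i\Big(\mathbb E\sum_tg_{i,t}-\beta T\Big)^+.$$

We also use the fluid value

$$\mathsf{OPT}=T\inf\big\{p(c)+\mathbb Ef_\theta(x(\theta)):\ c\in\mathcal C,\ x(\theta)\in\mathcal K(\theta,c),\ \mathbb Eg_\theta(c,x(\theta))\le\beta\mathbf 1\big\}\tag{2}$$

and the quantity $R_T=4\sqrt{T\log(m+1)/\beta}+2/\beta$.

**Lemma 1.** We have $\mathsf{OPT}\le\mathsf{ALG}(\pi^*)$. If $\mathcal C=\{0\}$, then also $\mathsf{ALG}(\pi^*)\le\mathsf{OPT}+R_T$.

Below, $a\gtrsim b$ means that $a\ge b/C$ for an absolute constant $C$. The constants in $O(\cdot)$ are absolute unless we say otherwise.

## 3. Lower Bound for Inspection Policies

We say that an instance *forces loss $\delta$* if, for every $T$ and every $k$-inspection policy $\pi$, feasible or not,

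$$\mathsf{ALG}(\pi)-\mathsf{OPT}+\mathsf{Vio}(\pi)/\beta\ge\delta T.$$

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $1\le k<m$, $n\ge1$ and $0<\beta\le1/4$. Then some instance of dimension at most $n$ forces loss $\rho/C$. It has finitely many types, linear functions, a polytope $\mathcal K$, and $\mathcal C=\{0\}$. On this instance, every $k$-inspection policy satisfies

$$\mathsf{Regret}(\pi)+\mathsf{Vio}(\pi)/\beta\ \ge\ \rho T/C-R_T.$$

All instances in this section have $\mathcal C=\{0\}$ and $B_\theta=0$. We write $\bar\beta=\beta m$ for the total budget per period.

**The deck instance.** Fix integers $b\ge1$, $h\ge2$ and $1\le\Delta\le s$ with $bhs\le m$. Let $\mathcal K$ consist of the nonnegative $b\times h$ matrices $x$ whose rows all have the same sum $y\le1$. The cost is $f(x)=-y$. One can think of a job with $b$ parts, each of which can be done in $h$ ways.

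A type is drawn as follows. Each row $r$ gets an independent uniform *good column* $j_r\in[h]$. We form a deck of $m$ cards. It has $s-\Delta$ cards labeled $(r,j_r)$ for each $r$, and $s$ cards labeled $(r,j)$ for every other pair. The remaining cards are blank. The deck is shuffled and one card is dealt to each constraint. With

$$\omega=\min\Big\{\frac12,\frac{\bar\beta}{bs}\Big\},\qquad\gamma=\beta-\frac{\omega b(s-\Delta)}m\in[0,\beta],$$

we let $g_i(x)=\gamma y+\omega x_{r,j}$ if card $i$ reads $(r,j)$, and $g_i(x)=\gamma y$ if it is blank. Then

$$\sum_ig_i(x)=\bar\beta y+\omega\Delta\sum_r(y-x_{r,j_r}).\tag{3}$$

Choosing the good columns uses exactly the total budget, and every mistake adds to the consumption.

Let $\mathrm{err}$ be the smallest error probability of any rule that guesses $j_r$ from $k$ cards sampled without replacement. The next lemma turns this error into a loss.

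**Lemma 2.** The deck instance has dimension $bh$ and forces loss

$$\frac{\mathrm{err}\cdot\Delta}{10\max\{s,\bar\beta/b\}}.$$

If $(b,h)=(1,2)$, an instance of dimension $1$ forces the same loss.

There are two ways to hide the good column. With two columns and many cards, it is hidden by sampling noise. With many columns and $\Delta=1$, a single unseen card makes a bad column look good.

**Lemma 3.** Let $\sigma^2=2sk(m-k)/(m(m-1))$, so that $\sigma^2\ge2sku/m$.

a. Suppose $h=2$ and $\sigma\ge1/2$, and set $\Delta=\max\{1,\lfloor\sigma m/(300k)\rfloor\}$. Then $\Delta\le s$, $\ \Delta/s\gtrsim\sqrt{um/(sk)}$, and $\mathrm{err}\ge1/288$.

b. Suppose $\Delta=1$ and $su\le1/2$. Then $\mathrm{err}\ge\min\{1,hsu\}/16$.

When $\bar\beta<1$, one unseen card can cost more than the total budget of a period. A separate instance captures this effect.

**Lemma 4.** For every integer $1\le b\le m/2$, some linear instance of dimension $b$ forces a loss $\gtrsim\min\{1,bu/\bar\beta\}$.

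**Proof of Theorem 1.** By Lemma 1, it suffices to force a loss $\gtrsim\rho$. We use throughout that $\max\{1,\lfloor z\rfloor\}\ge z/2$.

*Case 1: $\bar\beta<1$.* Apply Lemma 4 with $b=\min\{n,\lfloor m/2\rfloor\}$. If $b=n$, the loss is $\gtrsim\min\{1,nu/\bar\beta\}\ge\rho$. Otherwise $bu\ge\lfloor m/2\rfloor/m\ge1/3$, and the loss is $\gtrsim1$.

From now on $\bar\beta\ge1$, and we use a deck instance with $bh\le n$. We may assume $n\ge2$. Indeed, $\rho$ is nondecreasing in $n$, and for $n=2$ we must have $(b,h)=(1,2)$. Lemma 2 then supplies an instance for $n=1$.

*Case 2: $k\le m/2$.* Take

$$h=2,\qquad b=\max\{1,\lfloor\min\{n/2,\beta k\}\rfloor\},\qquad s=\lfloor\max\{\bar\beta/b,\ m/(2k)\}\rfloor.$$

Then $2b\le n$ and $b\le k$, so $2bs\le\max\{2\bar\beta,bm/k\}\le m$. Also $\bar\beta/b\le2s$ and $\sigma^2\ge sk/m\ge1/4$. By Lemmas 2 and 3a, the loss is

$$\gtrsim\sqrt{\frac m{sk}}\ \ge\ \min\Big\{1,\sqrt{\frac b{\beta k}}\Big\}\ \gtrsim\ \min\Big\{1,\sqrt{\frac n{\beta k}}\Big\}\ \ge\ \rho.$$

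In the last two cases $k>m/2$. Thus $u<1/2$ and $\bar\beta<2\beta k$, which gives $\sqrt{nu/\bar\beta}\gtrsim\rho$.

*Case 3: $k>m/2$ and $n\le4u\bar\beta$.* Take $h=2$, $b=\lfloor n/2\rfloor$ and $s=\lfloor\bar\beta/b\rfloor$. Since $\bar\beta/b\ge1/(2u)>1$, we have $\bar\beta/b\le2s$ and $\sigma^2\ge su\ge1/4$. Also $2bs\le2\bar\beta\le m$. By Lemmas 2 and 3a, the loss is $\gtrsim\sqrt{u/s}\gtrsim\sqrt{nu/\bar\beta}$.

*Case 4: $k>m/2$ and $n>4u\bar\beta$.* Take $\Delta=1$ and

$$b=\max\Big\{1,\Big\lfloor\min\big\{\sqrt{nu\bar\beta},\bar\beta\big\}\Big\rfloor\Big\},\qquad s=\max\Big\{1,\Big\lfloor\frac{\bar\beta}{2b}\Big\rfloor\Big\},\qquad h=\Big\lfloor\min\Big\{\frac nb,\frac1\beta\Big\}\Big\rfloor.$$

Both $\sqrt{nu\bar\beta}$ and $\bar\beta$ exceed $2u\bar\beta$. Hence $b>u\bar\beta$ and $su\le1/2$. Since $\sqrt{nu\bar\beta}<n/2$, we have $b\le n/2$ and so $h\ge2$. Moreover $\bar\beta/4\le bs\le\bar\beta$, which gives $bhs\le m$. By Lemmas 2 and 3b, the loss is $\gtrsim\min\{1/s,hu\}$. Finally,

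$$\frac1s\ge\frac b{\bar\beta}\gtrsim\min\Big\{1,\sqrt{\frac{nu}{\bar\beta}}\Big\},\qquad hu\gtrsim\min\Big\{\frac{nu}b,\frac u\beta\Big\}\ge\min\Big\{nu,\sqrt{\frac{nu}{\bar\beta}},\frac u\beta\Big\}.$$

Both quantities are $\gtrsim\rho$. ∎

The distribution in Theorem 1 is stationary, uncorrupted and known. The bound therefore also applies to the corrupted setting with no corruptions, and to the prediction setting with exact predictions. In particular, the square-root guarantees in Theorems 1, 3 and 5 of Jiang (2023) do not hold for the algorithms as stated. This includes Theorem 5, which permits a square-root violation.

## 4. Online Algorithm with Sparse Prices

We now match Theorem 1. We keep the structure of DAL and replace its single drawn expert by an unbiased $k$-sparse version of the Hedge price vector. Put

$$\Lambda=\frac2\beta,\qquad\tau=2\Lambda\Big(\frac1k-\frac1m\Big)=\frac{4u}{\beta k}.$$

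Independent draws from the Hedge distribution would leave noise even when $k=m$. We need the noise to vanish with $u$. We also need every constraint, including a cheap one, to be dropped with probability $O(u)$. Both hold if constraint $i$ is kept with probability at least $(\lambda_i+\Lambda/m)/(\lambda_i+\Lambda/m+\tau)$.

**Lemma 5.** Let $1\le k\le m$, and let $\lambda\in\mathbb R^m$ be positive with $\|\lambda\|_1\le\Lambda$. One can sample a vector $\tilde\lambda\ge0$ with $k$ nonzero entries such that:

a. $\mathbb E\tilde\lambda=\lambda$ and $\|\tilde\lambda\|_1\le3\Lambda$.

b. Either $\tilde\lambda_i\ge\lambda_i$ or $\tilde\lambda_i=0$, and the latter has probability at most $2u$.

c. $\mathrm{Var}(\tilde\lambda_i)\le\tau\lambda_i$. Moreover, $\tilde\lambda-\lambda$ is a finite sum of martingale differences, each with at most two nonzero entries.

**Algorithm 1 (Sparse DAL).** The input is an online convex optimization algorithm $\mathsf{ALG}_1$ on $\mathcal C$. Add a dummy expert $0$ with $g_{0,t}=\beta$, and let $\varepsilon=\sqrt{\log(m+1)/(\beta T)}$. In period $t$:

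1. If some budget has less than one unit left, take the null action from now on.
2. Let $w_t$ be the distribution on $\{0,\dots,m\}$ with $w_{i,t}\propto\exp(\varepsilon\sum_{t'<t}g_{i,t'})$. Set $\lambda_t=\Lambda\,(w_{1,t},\dots,w_{m,t})$.
3. Get $c_t$ from $\mathsf{ALG}_1$. Using fresh randomness, draw $\tilde\lambda_t$ from $\lambda_t$ by Lemma 5.
4. When $\theta_t$ arrives, let $x_t$ minimize $f_{\theta_t}(x)+\tilde\lambda_t\cdot g_{\theta_t}(c_t,x)$ over $\mathcal K(\theta_t,c_t)$.
5. Observe $g_t$, and give $\mathsf{ALG}_1$ the convex loss
$$L_t(c)=p(c)+\min_{x\in\mathcal K(\theta_t,c)}\big\{f_{\theta_t}(x)+\tilde\lambda_t\cdot g_{\theta_t}(c,x)\big\}.$$

Both optimization steps involve only the $k$ priced constraints.

Let $\mathrm{Reg}_1(T)$ bound the regret of $\mathsf{ALG}_1$ on every prefix of the horizon. It is zero if $\mathcal C=\{0\}$. If $\mathcal C$ has diameter $F$ and the losses are $G$-Lipschitz, online gradient descent gives $O(GF\sqrt T)$ (Zinkevich 2003). Since $\|\tilde\lambda_t\|_1\le6/\beta$, the prices that determine $G$ are of the same size as in Jiang (2023).

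Let $T'$ be the number of periods played before step 1 stops the algorithm, with $T'=T$ if it never does. For $t\le T'$, define

$$\Gamma_t=\lambda_t\cdot g_t,\qquad e_t=(\lambda_t-\tilde\lambda_t)\cdot g_t.$$

The bias $e_t$ is the term that the original analysis of DAL omits. We state the regret decomposition in a form that also serves Appendix A.

**Lemma 6.** Run Algorithm 1 with any nonnegative unbiased sampling rule in step 3. Suppose that step 4 is solved with conditional expected error at most $\zeta$. Then the policy is feasible, $\sum_{t\le T'}\Gamma_t\le2T$, and

$$\mathsf{ALG}(\pi)\le\mathsf{OPT}+\mathrm{Reg}_1(T)+R_T+\zeta T+\mathbb E\sum_{t\le T'}e_t.$$

Without a second-stage decision, $g_t$ does not depend on the current draw. The bias then has mean zero, and $k=1$ is enough. With a second stage, we must control the bias uniformly over all available consumption vectors.

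**Lemma 7.** Let $V\subset\mathbb R^m$ be a subspace of dimension at most $2n$, and let $\tilde\lambda$ be as in Lemma 5. There are random variables $Q,S\ge0$ with $\mathbb EQ\le4n\tau$ and $\mathbb ES\le4nu$ such that, for all $a\in V\cap[0,1]^m$,

$$|(\lambda-\tilde\lambda)\cdot a|\le\sqrt{Q\,\lambda\cdot a},\qquad(\lambda-\tilde\lambda)\cdot a\le S\,\lambda\cdot a.$$

**Theorem 2.** Let $1\le k\le m$, $n\ge1$ and $\beta\in(0,1)$. On every affine instance satisfying Assumption 1, Algorithm 1 is a feasible $k$-inspection policy with

$$\mathsf{Regret}(\pi)\le O(\rho T)+\mathrm{Reg}_1(T)+R_T.$$

**Proof of Theorem 2.** By Lemmas 1 and 6, it suffices to show that $\mathcal E=\mathbb E\sum_{t\le T'}e_t$ is $O(\rho T)$. We give one bound for each term of (1).

Since $e_t\le\Gamma_t$, we have $\mathcal E\le2T$. Next, $e_t$ is at most the sum of $\lambda_{i,t}$ over the dropped constraints. Lemma 5b therefore gives $\mathcal E\le2u\Lambda T=4uT/\beta$. These two bounds do not use affinity.

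For the other two, condition on the past, $c_t$ and $\theta_t$. The vectors $g_{\theta_t}(c_t,x)$ span a space of dimension at most $n+1\le2n$. Let $Q_t$ and $S_t$ be given by Lemma 7 for this space. Then $e_t\le\sqrt{Q_t\Gamma_t}$, and the Cauchy–Schwarz inequality gives

$$\mathcal E\le\sqrt{4n\tau T\cdot2T}=T\sqrt{\frac{32nu}{\beta k}}.$$

The third term of (1) remains. It is at least $1/2$ when $k\le m/2$, so we assume $k>m/2$. We cannot simply take expectations in $e_t\le S_t\Gamma_t$, because both factors depend on the draw.

Let $a_t^0$ minimize $\lambda_t\cdot a$ among the consumption vectors available in period $t$, and set $\Gamma_t^0=\lambda_t\cdot a_t^0\le\Gamma_t$. This quantity does not depend on the draw. The optimality of $x_t$ gives $\tilde\lambda_t\cdot g_t\le2+\tilde\lambda_t\cdot a_t^0$. Applying Lemma 7 to both $g_t$ and $a_t^0$, we get

$$\Gamma_t\le2+\Gamma_t^0+2\sqrt{Q_t\Gamma_t}\le2+\Gamma_t^0+\tfrac12\Gamma_t+2Q_t.$$

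Thus $\Gamma_t\le4+2\Gamma_t^0+4Q_t$, and

$$e_t\le\min\{1,S_t\}\,\Gamma_t\le S_t(4+2\Gamma_t^0)+4Q_t.$$

We take conditional expectations and use $\sum_{t\le T'}\Gamma_t^0\le2T$ to obtain $\mathcal E\le32nuT+16n\tau T$. Since $\tau\le8u/(\beta m)$, this is $O(nuT/\min\{1,\beta m\})$. ∎

For fixed $\beta$, the rate $\rho$ is of order $\min\{u,\sqrt{nu/k}\}$. Theorems 1 and 2 therefore tell us when the bound stated by Jiang (2023) can be reached.

**Corollary 1.** Fix $\beta\le1/4$, let constants depend on $\beta$, and consider affine instances with $m\ge2$ and $\mathrm{Reg}_1(T)=O(\sqrt T)$. Feasible $k$-inspection policies can guarantee regret $O(\sqrt{T\log m})$ if and only if

$$\min\big\{u,\sqrt{nu/k}\big\}=O\big(\sqrt{\log m/T}\big).$$

In particular, $k\le m/2$ requires $k=\Omega(nT/\log m)$. If $T/(m^2\log m)\to\infty$, even $k=m-1$ is too small.

## 5. Exact Ratio in Unrestricted Dimension

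The null action shows that $\mathsf{OPT}\le0$, so we may regard $-\mathsf{OPT}$ as a reward. When $n$ is unrestricted, the attainable fraction of this reward has a closed form.

**Theorem 3.** Let $1\le k\le m$, $\beta\in(0,1)$ and $\alpha=\beta m/(\beta k+m-k)$.

a. Suppose that Assumption 1 holds and $m$ divides $T$. Some feasible $k$-inspection policy that does not know $P$ satisfies
$$\mathsf{ALG}(\pi)\le\alpha\,\mathsf{OPT}+m\big(\mathrm{Reg}_1(T/m)+R_{T/m}\big).$$

b. For every $\alpha'>\alpha$, there is a linear instance with $\mathsf{ALG}(\pi^*)=\mathsf{OPT}=-T$ on which every feasible $k$-inspection policy has $\mathsf{ALG}(\pi)\ge-\alpha'T$, for every $T$.

**Proof of Theorem 3.** For part a, split the horizon into $m$ equal epochs. In epoch $j$, keep only the constraints $j,\dots,j+k-1$ modulo $m$. Simulate Algorithm 1 on this relaxed instance, with all $k$ of its constraints priced. The bias is zero, so by Lemma 6 the simulated cost of the epoch is at most $\mathsf{OPT}/m+\mathrm{Reg}_1(T/m)+R_{T/m}$.

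Each constraint is kept in $k$ epochs. Its total simulated consumption is therefore at most $(\beta k+m-k)T/m=\beta T/\alpha$. The actual policy plays $(\alpha c_t,\alpha x_t)$, which is admissible. All functions are convex and vanish at the origin, so cost and consumption are at most $\alpha$ times their simulated values.

For part b, let $\mathcal C=\{0\}$ and $B_\theta=0$. Let $\mathcal K$ consist of the nonnegative $m\times h$ matrices with common row sum $y\le1$, and let $f=-y$. A type consists of independent uniform columns $j_1,\dots,j_m$, and

$$g_i(x)=y-(1-\beta)x_{i,j_i}.$$

Setting every $x_{i,j_i}=1$ earns $1$ and consumes exactly $\beta$ of each resource. Hence $\mathsf{ALG}(\pi^*)=\mathsf{OPT}=-T$.

We may assume that a policy opens exactly $k$ constraints. Each of them consumes at least $\beta y$. Given what the policy has seen, the other columns remain uniform, so each unopened constraint consumes at least $(1-1/h)y$ in expectation. Adding the $m$ budget constraints gives

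$$\mathbb E\sum_ty_t\le\frac{\beta mT}{\beta k+(m-k)(1-1/h)}.$$

This is at most $\alpha'T$ when $h$ is large. ∎

## 6. Summary

Sampling constraints adds no bias to a decision that does not react to the sample. A second-stage best response does react. For affine instances with $\beta\le1/4$, a limit of $k$ constraints per period then costs $\Theta(\rho T)$, up to the usual square-root terms. Knowing the distribution and inspecting adaptively improve on posted sparse prices by at most a constant factor.

Appendix A extends the upper bound to all convex constraints. It is tight in every parameter when $k\le m/2$, and tight for fixed $\beta$ when $k>m/2$. For nonlinear constraints with $k>m/2$, the exact dependence on $\beta$ remains open.

## Appendix A. Extensions

### A.1. Nonlinear Convex Constraints

Bounded convex functions need not satisfy uniform convergence (Feldman 2016), so we cannot rely on a bound like Lemma 7. Instead we smooth step 4. We draw $x_t$ from the density proportional to

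$$\exp\big(-\eta[f_{\theta_t}(x)+\tilde\lambda_t\cdot g_{\theta_t}(c_t,x)]\big)$$

on $\mathcal K(\theta_t,c_t)$, with respect to Lebesgue measure on its affine hull. The value $\eta=\infty$ stands for exact minimization. The bias bound below adapts the localization argument of Catoni (2007).

**Theorem 4.** Under Assumption 1, for a suitable $\eta$ and sampling rule, the smoothed algorithm is a feasible $k$-inspection policy with

$$\mathsf{Regret}(\pi)\le\mathrm{Reg}_1(T)+R_T+\begin{cases}O(\rho T),&k\le m/2,\\ O(\rho T/\beta),&k>m/2.\end{cases}$$

**Proof of Theorem 4.** With $\eta=\infty$, the first two bounds in the proof of Theorem 2 give a loss of at most $\min\{2,4u/\beta\}$ per period. Now let $\eta$ be finite.

Lemma 6 applies with $\zeta=n/\eta$ (Kalai and Vempala 2006, de Klerk and Laurent 2018). We recall the reason. Let $\phi$ be convex on a convex body $K$ of dimension $d\le n$, translated so that $\min\phi=\phi(0)=0$. Then

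$$\eta^d\int_Ke^{-\eta\phi(x)}dx=\int_{\eta K}e^{-\eta\phi(z/\eta)}dz$$

is nondecreasing in $\eta$. Its logarithmic derivative is $d/\eta-\mathbb E\phi$, so $\mathbb E\phi\le n/\eta$.

To bound the bias, condition on the past, $c_t$ and $\theta_t$, and drop them from the notation. The function

$$\Psi(v)=\log\int e^{-\eta(f(x)+v\cdot g(x))}dx$$

is convex on $\mathbb R^m$, and $\nabla\Psi(\tilde\lambda)=-\eta\,\mathbb E[g_t\mid\tilde\lambda]$. We use the tangent inequality at $\tilde\lambda$, followed by $\mathbb E\Psi(\tilde\lambda)\ge\Psi(\lambda)$. For every $\delta\ge0$, this gives

$$\eta\,\mathbb E[e_t-\delta\Gamma_t]\le\mathbb E\Psi\big(2\tilde\lambda-(1-\delta)\lambda\big)-\Psi(\lambda).\tag{4}$$

Suppose first that $k\le m/2$. Draw $k$ experts independently from $w_t$, and for each draw other than the dummy, add $\Lambda/k$ to the price of that constraint. Let $\delta=2\eta\Lambda/k$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ yields

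$$\mathbb Ee^{-2\eta\tilde\lambda\cdot a}\le e^{-(2-\delta)\eta\lambda\cdot a}\qquad\text{for all }a\in[0,1]^m.$$

Moving the expectation inside the logarithm shows that the right side of (4) is at most zero. The total bias is thus at most $2\delta T=8\eta T/(\beta k)$. Adding $nT/\eta$ and optimizing $\eta$ gives at most $6T\sqrt{n/(\beta k)}$. Since $u\ge1/2$, the better of this bound and $2T$ is $O(\rho T)$.

Suppose next that $k>m/2$. Use the prices of Lemma 5 and take $\delta=0$. The Hessian of $\Psi$ is $\eta^2$ times the covariance of a random vector in $[0,1]^m$. Hence $v^\top\nabla^2\Psi\,v\le\eta^2\|v\|_1^2/4$ everywhere. Let $d_j$ be the martingale differences of Lemma 5c. Taylor's formula along the martingale bounds the right side of (4) by

$$\sum_j\frac{\eta^2}8\,\mathbb E\|2d_j\|_1^2\le\eta^2\sum_j\mathbb E\|d_j\|_2^2=\eta^2\sum_i\mathrm{Var}(\tilde\lambda_i)\le\eta^2\tau\Lambda.$$

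The loss per period is at most $n/\eta+\eta\tau\Lambda$. For the best $\eta$, this is at most $(6/\beta)\sqrt{nu/k}$. The claim follows from this bound, the bound $4u/\beta$, and $\rho\ge\min\{u,\sqrt{nu/k}\}$. ∎

### A.2. A Limit on the Average Number of Inspections

For $k\le m/1152$, Theorem 1 also holds, with another constant, for policies that open at most $kT$ functions in expectation over the whole horizon.

Use the instance of Case 2 with $k'=576k$ in place of $k$. That case does not rely on $\bar\beta\ge1$. A guess made in period $t$ errs with probability at least $1/288$, less the probability that more than $k'$ functions are opened in that period. By Markov's inequality, the error averaged over the periods is at least $1/576$. The proof of Lemma 2 uses only this average.

## Appendix B. Missing Proofs for Section 3

We may assume that a policy opens exactly $k$ constraints, and that opening one reveals its card. Given the deck and the cards seen so far, the next card is uniform among the unseen cards, whichever position is opened. Earlier types are independent of the current one. Hence $x_t$ is a randomized function of a uniform sample of $k$ cards.

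We also use that the expected total consumption per period is at most $\bar\beta+m\,\mathsf{Vio}/T$.

**Proof of Lemma 2.** Choosing all good columns has cost $-1$. By (3) and symmetry, it uses $\beta$ of each resource in expectation. So $\mathsf{OPT}=-T$.

Let $\ell=1-\frac1T\mathbb E\sum_ty_t$, so that $\mathsf{ALG}-\mathsf{OPT}=\ell T$. Read a decision $x$ as a guess that names column $j$ in row $r$ with probability $x_{r,j}/y$, or uniformly if $y=0$. Let $z_r\in[0,1]$ be the probability that this guess misses $j_r$. Then $\mathbb Ez_r\ge\mathrm{err}$, and

$$y-x_{r,j_r}=yz_r\ge z_r-(1-y).$$

Averaging (3) gives

$$\bar\beta(1-\ell)+\omega\Delta b\,(\mathrm{err}-\ell)\le\bar\beta+m\,\mathsf{Vio}/T.$$

We rearrange and divide by $\bar\beta+\omega\Delta b$, which lies in $[\bar\beta,2\bar\beta]$. This gives

$$\ell+\frac{\mathsf{Vio}}{\beta T}\ge\frac{\omega\Delta b\cdot\mathrm{err}}{2\bar\beta}\ge\frac{\mathrm{err}\cdot\Delta}{4\max\{s,\bar\beta/b\}}.$$

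For the one-dimensional instance, keep the deck with $(b,h)=(1,2)$ and the same $\omega$. Let $x\in[0,1]$ and $f(x)=-x$. Set $\gamma'=2\beta-\omega(s-\Delta)/m\in[0,1/2]$ and

$$g_i(x)=\big(\gamma'+\omega\,\mathbf 1[\text{card }i\text{ reads }(1,1)]\big)x.$$

Then $\sum_ig_i(x)=(2\bar\beta+\omega\Delta\mathbf 1[j_1=2])\,x$. Accepting exactly when $j_1=1$ is feasible in (2), so $\mathsf{OPT}\le-T/2$. Let $\ell=\frac12-\frac1T\mathbb E\sum_tx_t$, so that $\mathsf{ALG}-\mathsf{OPT}\ge\ell T$.

The guess that names column $1$ with probability $x$ has error

$$\tfrac12-\mathbb Ex+2\,\mathbb E\big[x\mathbf 1[j_1=2]\big]\ge\mathrm{err}.$$

Therefore

$$\bar\beta(1-2\ell)+\tfrac12\omega\Delta(\mathrm{err}-\ell)\le\bar\beta+m\,\mathsf{Vio}/T.$$

We rearrange and divide by $2\bar\beta+\omega\Delta/2\in[2\bar\beta,\frac52\bar\beta]$. The result is

$$\ell+\frac{\mathsf{Vio}}{\beta T}\ge\frac{\omega\Delta\cdot\mathrm{err}}{5\bar\beta}\ge\frac{\mathrm{err}\cdot\Delta}{10\max\{s,\bar\beta\}}.\qquad∎$$

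**Proof of Lemma 3.** Fix a row $r$, and let $N_j$ be the number of sampled cards labeled $(r,j)$. The number of blank cards is fixed, so the likelihood of the sample factors over the rows. The posterior probability that $j_r=j$ is proportional to $\binom{s-\Delta}{N_j}/\binom s{N_j}$, which is nonincreasing in $N_j$. It is thus optimal to name a least frequent column, breaking ties uniformly. By symmetry we may take $j_r=1$, and then

$$\mathrm{err}\ge\tfrac12\Pr[N_j\le N_1\text{ for some }j\ne1].\tag{5}$$

*Part a.* We have $\sigma m/k\le2\sigma^2m/k\le4s$, so $\Delta\le s$. Also $\Delta\ge\sigma m/(600k)\ge\sqrt{2sum/k}/600$.

Mark $\Delta$ of the blank cards. Give the value $+1$ to the marked cards and to those labeled $(r,1)$. Give $-1$ to those labeled $(r,2)$, and $0$ to the rest. Let $D$ be the sum over the sample, and let $Y$ be the number of marked cards in it. Then $N_1-N_2=D-Y$. There are $s$ cards of each sign, so $D$ is symmetric with variance $\sigma^2$. Moreover, $-D$ is the sum over the unseen cards.

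By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Apply this to the smaller of the seen and unseen sets. With $v=2s\min\{k,m-k\}/m\le2\sigma^2$, we get

$$\mathbb ED^4\le v+3v^2\le20\sigma^4.$$

The Paley–Zygmund inequality and symmetry give

$$\Pr[D\ge\sigma/2]\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac1{20}\ge\tfrac1{72}.$$

If $\Delta=1$, this event implies $D\ge1\ge Y$. Otherwise $\mathbb EY=\Delta k/m\le\sigma/300$, so $\Pr[Y>\sigma/2]\le1/150$. In both cases $\Pr[D\ge Y]\ge1/144$, and (5) completes the proof.

*Part b.* Each card is unseen with probability $u$. So with probability at least $1-su\ge1/2$, all $s-1$ cards labeled $(r,1)$ are seen. Given this, the $m-k$ unseen cards form a uniform subset of the other cards. They avoid the remaining $(h-1)s$ cards of row $r$ with probability at most

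$$\big(1-(h-1)s/m\big)^{m-k}\le e^{-(h-1)su}.$$

If they do not avoid them, then $N_j\le s-1=N_1$ for some $j\ne1$. By (5),

$$\mathrm{err}\ge\tfrac14\big(1-e^{-(h-1)su}\big)\ge\min\{1,hsu\}/16.\qquad∎$$

**Proof of Lemma 4.** Let $\mathcal K=[0,1]^b$ and $f(x)=-\bar x$, where $\bar x=\frac1b\sum_rx_r$. For each $r\in[b]$ independently, the deck contains one card labeled $r$ with probability $1/2$. It is filled to size $m$ with blanks, shuffled and dealt. Let $g_i(x)=2\beta\bar x+x_r/2$ if card $i$ reads $r$, and $g_i(x)=2\beta\bar x$ if it is blank. Setting $x_r=1$ exactly for the absent labels is feasible in (2), so $\mathsf{OPT}\le-T/2$.

Take a deal conditioned on $r$ being absent, and write $r$ on a uniformly chosen blank. The result is distributed as a deal conditioned on $r$ being present. If the chosen blank was unopened, the policy acts identically on the two deals. Let $U$ be the number of unopened cards in the first deal that are not blank, so that $\mathbb EU\le ub$. The chosen blank is unopened with conditional probability at least $(m-k-U)/m$. Hence

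$$\mathbb E[x_r\mid r\text{ present}]\ge u\,\mathbb E[x_r\mid r\text{ absent}]-\frac{ub}m\ge u\Big(\mathbb E[x_r\mid r\text{ absent}]-\frac12\Big).$$

Let $A$ and $A'$ be the averages, over $r$ and $t$, of the expectations given absence and presence. Put $\ell=(1-A-A')/2$, so that $\mathsf{ALG}-\mathsf{OPT}\ge\ell T$. The last display gives $A'\ge u(\frac12-2\ell-A')$, that is, $A'\ge\frac u{1+u}(\frac12-2\ell)$.

The expected total consumption per period is $\bar\beta(1-2\ell)+bA'/4$. With $\kappa=bu/(2(1+u))$, it follows that

$$\kappa/4\le(2\bar\beta+\kappa)\ell+m\,\mathsf{Vio}/T.$$

Thus $\ell+\mathsf{Vio}/(\beta T)\ge\kappa/(4(2\bar\beta+\kappa))\gtrsim\min\{1,bu/\bar\beta\}$. ∎

## Appendix C. Missing Proofs for Sections 2 and 4

**Proof of Lemma 1.** Given a feasible policy, set $c=\frac1T\sum_t\mathbb Ec_t$ and $x(\theta)=\frac1T\sum_t\mathbb E[x_t\mid\theta_t=\theta]$. Since $c_t$ is independent of $\theta_t$, we have $x(\theta)\in\mathcal K(\theta,c)$. By Jensen's inequality, this pair is feasible in (2) and costs no more than the policy. The second claim is Lemma 6 with $\tilde\lambda_t=\lambda_t$ and $\zeta=0$. ∎

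**Proof of Lemma 5.** Let $q_i^0=(\lambda_i+\Lambda/m)/(\lambda_i+\Lambda/m+\tau)$. The map $z\mapsto z/(z+\tau)$ is nondecreasing and concave, so

$$\sum_iq_i^0\le m\cdot\frac{2\Lambda/m}{2\Lambda/m+\tau}=k.$$

Choose $q$ with $q^0\le q\le\mathbf 1$ and $\sum_iq_i=k$, and round it as follows. While two coordinates are fractional, transfer mass between them until one becomes $0$ or $1$. Choose the direction at random so that the expected change is zero. After at most $m$ steps we reach a vector $\xi\in\{0,1\}^m$ with $k$ ones and $\mathbb E\xi=q$. Set $\tilde\lambda_i=\lambda_i\xi_i/q_i$.

Unbiasedness and the martingale property are immediate. Since $\lambda_i(1/q_i-1)\le\tau$, we have $\mathrm{Var}(\tilde\lambda_i)=\lambda_i^2(1/q_i-1)\le\tau\lambda_i$ and $\|\tilde\lambda\|_1\le\Lambda+k\tau\le3\Lambda$. Finally,

$$1-q_i\le\frac\tau{\Lambda/m+\tau}=\frac{2(m-k)}{2m-k}\le2u.\qquad∎$$

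**Proof of Lemma 6.** Step 1 ensures feasibility. All sums over $t$ below run up to $T'$. Let

$$\bar g_t=\sum_{i=0}^mw_{i,t}g_{i,t},\qquad H=\max_{0\le i\le m}\sum_tg_{i,t}\le\beta T.$$

The Hedge potential satisfies

$$\log\Big(\frac1{m+1}\sum_{i=0}^me^{\varepsilon\sum_tg_{i,t}}\Big)=\sum_t\log\sum_{i=0}^mw_{i,t}e^{\varepsilon g_{i,t}}.$$

The left side lies between $\varepsilon H-\log(m+1)$ and $\varepsilon H$. The right side lies between $\varepsilon\sum_t\bar g_t$ and $(e^\varepsilon-1)\sum_t\bar g_t$. Hence $\sum_t\bar g_t\le H$, which gives $\sum_t\Gamma_t\le\Lambda\beta T=2T$.

If $\varepsilon\le1$, the same bounds give

$$H-\sum_t\bar g_t\le\varepsilon\beta T+\frac{\log(m+1)}\varepsilon=2\sqrt{\beta T\log(m+1)}.$$

If $\varepsilon>1$, this inequality follows directly from $H\le\beta T$.

We also have $H\ge\beta T-1$. This comes from the stopping rule if $T'<T$, and from the dummy expert if $T'=T$. Therefore

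$$\sum_t\lambda_t\cdot(g_t-\beta\mathbf 1)=\Lambda\Big(\sum_t\bar g_t-\beta T'\Big)\ge2(T-T')-R_T.\tag{6}$$

Let $(c,x(\cdot))$ be feasible in (2), with cost $v\ge-2$ per period. The event $\{t\le T'\}$ is determined by the past. Given the past, $\tilde\lambda_t$ has mean $\lambda_t$ and is independent of $\theta_t$. So the conditional mean of $L_t(c)$ is at most $v+\beta\|\lambda_t\|_1$. It follows that

$$\begin{aligned}\mathsf{ALG}(\pi)&\le\mathbb E\sum_t\big(L_t(c_t)-\Gamma_t+e_t\big)+\zeta T\\&\le\mathbb E\Big[T'v-\sum_t\lambda_t\cdot(g_t-\beta\mathbf 1)\Big]+\mathrm{Reg}_1(T)+\zeta T+\mathbb E\sum_te_t.\end{aligned}$$

By (6) and $v\ge-2$, the bracket is at most $Tv+R_T$. Taking the infimum over $(c,x(\cdot))$ completes the proof. ∎

**Proof of Lemma 7.** Let $d=\dim V$. We may assume $d\ge1$. The martingale differences in Lemma 5c are orthogonal, and each has at most two nonzero entries. Hence, for every $a\in\mathbb R^m$,

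$$\mathbb E\big((\lambda-\tilde\lambda)\cdot a\big)^2\le2\sum_ia_i^2\,\mathrm{Var}(\tilde\lambda_i)\le2\tau\sum_i\lambda_ia_i^2.$$

Take a basis $v_1,\dots,v_d$ of $V$ that is orthonormal for $\langle a,a'\rangle=\sum_i\lambda_ia_ia_i'$. Set $Q=\sum_j((\lambda-\tilde\lambda)\cdot v_j)^2$, so that $\mathbb EQ\le2\tau d\le4n\tau$. The first inequality follows from Cauchy–Schwarz, since $\langle a,a\rangle\le\lambda\cdot a$ on $[0,1]^m$.

For the second, let $M$ be an $m\times d$ matrix whose columns form a basis of $\{(\lambda_ia_i)_i:a\in V\}$. For a set $I$ of $d$ rows, let $D_I=|\det M_I|$. Fix $z$ in the column space of $M$ and an index $i$. If $i\notin I$, the rows $I\cup\{i\}$ of $[M\ z]$ form a singular matrix. Expanding its determinant along the last column gives

$$|z_i|D_I\le\sum_{j\in I}|z_j|\,D_{(I\setminus\{j\})\cup\{i\}}.$$

Sum over all $I\not\ni i$, and add $|z_i|\sum_{I\ni i}D_I$ to both sides. This shows that $|z_i|\le\kappa_i\|z\|_1$, where

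$$\kappa_i=\frac{\sum_{I\ni i}D_I}{\sum_ID_I},\qquad\sum_i\kappa_i=d.$$

Let $S$ be the sum of $\kappa_i$ over the dropped constraints. Lemma 5b gives $\mathbb ES\le2ud\le4nu$. For nonnegative $a\in V$, it also gives

$$(\lambda-\tilde\lambda)\cdot a\le\sum_{i:\tilde\lambda_i=0}\lambda_ia_i\le S\,\lambda\cdot a.\qquad∎$$
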